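# A Short Proof of Global Convergence for a Primal-Dual Interior-Point Method for Nonlinear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short, self-contained proof is given of the global convergence theorem for the exact-penalty interior-point method of Tits, Wächter, Bakhtiari, Urban and Lawrence. Under their assumptions on the constraints and on the Hessian estimates, and with isolated stationary points, a bounded infinite sequence of iterates converges to a Karush-Kuhn-Tucker point, and the multiplier estimates converge to its multipliers. The algorithm is unchanged, and the strict complementarity assumption of the original theorem is not needed. An appendix recovers the local rates of convergence under the original local assumptions, which include strict complementarity and second order sufficiency.

## 1 Introduction

This note concerns the nonlinear program

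$$
\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c_j(x)=0,\ j=1,\dots,m_{\rm e},\qquad d_j(x)\ge 0,\ j=1,\dots,m_{\rm i},\tag{$P$}
$$

with smooth, possibly nonconvex data. Tits, Wächter, Bakhtiari, Urban and Lawrence [1] solve it by combining the feasible interior-point iteration of Panier, Tits and Herskovits [2] with a version of the exact penalty scheme of Mayne and Polak [3]. Their main result, Theorem 6 of [1], gives conditions under which bounded iterates converge to a Karush-Kuhn-Tucker (KKT) point of $(P)$, with convergent multiplier estimates.

Much of the proof of that theorem lies outside [1]. Once the penalty parameter is shown to settle, it calls on the global analysis of [2], from Lemma 3.1 to Theorem 3.11, and then on Lemma 4.1 and Proposition 4.2 of that paper. Two of these lemmas have to be proved anew to admit indefinite Hessian estimates. The argument inverts limits of the primal-dual Newton matrix. Such a limit is singular when the dual variable of an active constraint tends to zero, which leads to case distinctions and, in the end, to a strict complementarity assumption.

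Related papers obtain a more convenient analysis by changing the iteration. Qi and Qi [4] use a matrix derived from the Fischer-Burmeister function, whose inverse stays bounded. Bakhtiari and Tits [5] choose the barrier parameters so as to steer the iterates away from non-KKT stationary points. Tang et al. [6] extend the method of [4] to manifolds, with the penalty rule of [1]. We are not aware of an earlier simplification for the algorithm of [1] itself.

The proof given here rests on two observations. First, limits of the Newton matrix need not be inverted. The required estimates follow from two identities involving the matrix behind the multiplier function of Glad and Polak [7], and they hold however small the dual variables are (Lemma 1). They also reduce the analysis of the penalty parameter to a few lines (Lemma 2). Second, with these estimates, a single contradiction argument shows that the search direction tends to zero along the *whole* sequence (Lemma 3). Convergence of the iterates and of the multipliers then follows directly, without strict complementarity.

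Several ideas are borrowed, though no result of the cited papers is invoked. The step size estimate, the look back at the preceding iteration, and the exclusion of negative multipliers come from [2]. The rescaling in Lemma 2 and the final use of the penalty test come from [1]. The passage from vanishing steps to convergence is Ostrowski's [8].

Section 2 states the algorithm, Section 3 contains the entire proof, and Section 4 concludes. Local rates are treated in the appendix. Norms are Euclidean, vector inequalities are componentwise, $v^{(j)}$ is the $j$th component of $v$, and $\mathrm e$ is a vector of ones.

## 2 Overall Algorithm

Write $h=(c,d)$, let $G(x)$ be the Jacobian of $h$, and let $H(x)=\operatorname{diag}(h_j(x))$. The method works on the problems

$$
\min_x\ f_\rho(x):=f(x)+\rho\sum_{j=1}^{m_{\rm e}}c_j(x)\quad\text{s.t.}\quad h(x)\ge0.\tag{$P_\rho$}
$$

Let $X$ and $\tilde X$ be the feasible sets of $(P)$ and $(P_\rho)$. The assumptions are those of [1], with the same numbers.

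**Assumption 1** *$X\neq\emptyset$.*

**Assumption 2** *$f$ and $h$ are of class $C^1$.*

**Assumption 3** *(i) At each $x\in\tilde X$, the gradients $\nabla h_j(x)$ with $h_j(x)=0$ are linearly independent. (ii) At no $x\in\tilde X\setminus X$ is there a vector $u\ge0$ with $H(x)u=0$ and $G(x)^{\rm T}u=\sum_{j}\nabla c_j(x)$.*

A point $x\in\tilde X$ is *stationary* for $(P_\rho)$, with multiplier $\lambda$, if

$$
G(x)^{\rm T}\lambda=\nabla f_\rho(x),\qquad H(x)\lambda=0.\tag{1}
$$

If moreover $\lambda=(y,z)$ with $z\ge0$, and $c(x)=0$, then (1) says that $x$ is a KKT point of $(P)$ with multipliers $(y-\rho\mathrm e,z)$. These are unique by Assumption 3(i).

At iteration $k$ the method holds a point $x_k$ with $h(x_k)>0$, a dual vector $w_k>0$, a penalty parameter $\rho_k$ and a Hessian estimate $W_k$. Put $g_k=\nabla f_{\rho_k}(x_k)$, $G_k=G(x_k)$, $H_k=H(x_k)$ and $V_k=\operatorname{diag}(w_k^{(j)})$. The Newton system with barrier vector $tw_k$, in the unknowns $(p,\lambda)$, is

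$$
G_k^{\rm T}\lambda=g_k+W_kp,\tag{2}
$$

$$
H_k\lambda=V_k(t\mathrm e-G_kp).\tag{3}
$$

Call it $L_k(t)$. Eliminating $\lambda$ gives

$$
S_kp=-g_k+t\,G_k^{\rm T}H_k^{-1}V_k\mathrm e,\qquad S_k:=W_k+G_k^{\rm T}H_k^{-1}V_kG_k.\tag{4}
$$

The estimate $W_k$ is always chosen to make $S_k$ positive definite. Hence $L_k(t)$ has a unique solution, which is affine in $t$.

**Algorithm A** ([1]).

*Parameters.* $\xi\in(0,\frac12)$; $\eta,\theta\in(0,1)$; $\gamma_1,\gamma_2,\gamma_3,w_{\max}>0$; $\nu>2$; $\delta>1$.

*Data.* $x_0$ with $h(x_0)>0$; $0<w_0\le w_{\max}\mathrm e$; $\rho_0>0$; $W_0$ with $S_0$ positive definite.

For $k=0,1,\dots$, do the following.

*Step 1: Search arc.*

i. Let $(p_k^0,\lambda_k^0)$ solve $L_k(0)$. Stop if $p_k^0=0$ and $m_{\rm e}=0$.

ii. Test whether (a) $\|p_k^0\|\le\gamma_1$, (b) $\lambda_k^{0,(j)}<\gamma_2$ for some $j\le m_{\rm e}$, and (c) $\lambda_k^0\ge-\gamma_3\mathrm e$. If all three hold, set $\rho_{k+1}=\delta\rho_k$, keep $x_k,w_k,W_k$, and pass to the next iteration.

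iii. Let $(p_k^1,\lambda_k^1)$ solve $L_k(\|p_k^0\|^\nu)$, and set

$$
\varphi_k=\begin{cases}1&\text{if }\langle g_k,p_k^1\rangle\le\theta\langle g_k,p_k^0\rangle,\\[2pt] (1-\theta)\dfrac{\langle g_k,p_k^0\rangle}{\langle g_k,p_k^0-p_k^1\rangle}&\text{otherwise.}\end{cases}
$$

Let $(p_k,\lambda_k)$ solve $L_k(t_k)$, where $t_k=\varphi_k\|p_k^0\|^\nu$.

iv. Choose a correction $\tilde p_k$ with $\|\tilde p_k\|\le\|p_k\|$, and put $x_k(\alpha)=x_k+\alpha p_k+\alpha^2\tilde p_k$.

*Step 2: Arc search.* Let $\alpha_k$ be the largest $\alpha\in\{1,\eta,\eta^2,\dots\}$ such that

$$
f_{\rho_k}(x_k(\alpha))\le f_{\rho_k}(x_k)+\xi\alpha\langle g_k,p_k\rangle,\tag{5}
$$

$$
h(x_k(\alpha))>0,\tag{6}
$$

$$
h_j(x_k(\alpha))\ge h_j(x_k)\quad\text{for all } j\in J_k:=\{j:\lambda_k^{(j)}\le-h_j(x_k)\}.\tag{7}
$$

*Step 3: Updates.* Set $x_{k+1}=x_k(\alpha_k)$ and $\rho_{k+1}=\rho_k$. If $J_k\ne\emptyset$, set $w_{k+1}=w_0$. Otherwise set

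$$
w_{k+1}^{(j)}=\min\{\max\{\|p_k\|^2,\lambda_k^{(j)}\},w_{\max}\}\quad\text{for all }j.\tag{8}
$$

Choose $W_{k+1}$ with $S_{k+1}$ positive definite.

**Remark 1** In the notation of [1], $w_k=(y_k,z_k)$, $p_k=\Delta x_k$ and $\lambda_k=(y_k+\Delta y_k,z_k+\Delta z_k)$. Since the solution of $L_k(t)$ is affine in $t$, the pair $(p_k,\lambda_k)$ is the convex combination formed there. The particular correction used in [1] is recalled in the appendix. Until then, only the bound in Step 1iv matters.

## 3 Convergence Analysis

We begin by checking that every step can be carried out. Row $j$ of (3) reads

$$
\langle\nabla h_j(x_k),p\rangle=t-h_j(x_k)\,\lambda^{(j)}/w_k^{(j)}.\tag{9}
$$

If $p_k^0=0$, then $\lambda_k^0=0$, so the algorithm stops or increases $\rho_k$. Thus $p_k^0\ne0$ in Step 1iii. By (4) and the definition of $\varphi_k$, we then have $\varphi_k\in(0,1]$ and

$$
\langle g_k,p_k\rangle\le\theta\langle g_k,p_k^0\rangle=-\theta\langle p_k^0,S_kp_k^0\rangle<0.\tag{10}
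$$

By (9), $\langle\nabla h_j(x_k),p_k\rangle>0$ for $j\in J_k$. Hence (5)–(7) hold for all small $\alpha>0$. Finally, $p_k\ne0$ gives $w_{k+1}>0$.

As in [1], we consider runs that do not stop. The next assumption is made in [1] for every bounded subsequence; we need it only for the whole sequence.

**Assumption 4** *If $\{x_k\}$ is bounded, there are $\sigma_1,\sigma_2>0$ with $\|W_k\|\le\sigma_2$ and $\langle v,S_kv\rangle\ge\sigma_1\|v\|^2$ for all $k$ and $v$.*

For $x\in\tilde X$ define

$$
M(x)=G(x)G(x)^{\rm T}+H(x)^2,\qquad\Lambda_\rho(x)=M(x)^{-1}G(x)\nabla f_\rho(x).
$$

Since $\langle u,Mu\rangle=\|G^{\rm T}u\|^2+\|Hu\|^2$, Assumption 3(i) makes $M(x)$ positive definite. So $M^{-1}$ and $\Lambda_\rho$ are continuous on the closed set $\tilde X$.

**Lemma 1** *Let Assumptions 1–4 hold and let $\{x_k\}$ be bounded. There is a constant $C$ such that, for all $k$ and all $t\ge0$, the solution $(p,\lambda)$ of $L_k(t)$ satisfies*

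$$
\|p-p_k^0\|\le Ct,\qquad\|\lambda-\Lambda_{\rho_k}(x_k)\|\le C(\|p\|+t).
$$

*Proof:* Drop the index $k$. The matrices $G,H,V,W,S^{-1},M^{-1}$ are bounded uniformly in $k$. Put $u=M^{-1}\mathrm e$ and $v=G^{\rm T}u$, so that $\mathrm e=Gv+H^2u$. Then $G^{\rm T}H^{-1}V\mathrm e=(S-W)v+G^{\rm T}VHu$, and (4) gives

$$
p-p^0=t\left(v+S^{-1}(G^{\rm T}VHu-Wv)\right).
$$

Adding $G$ times (2) to $H$ times (3) gives

$$
\lambda-\Lambda_\rho(x)=M^{-1}\left(GWp+HV(t\mathrm e-Gp)\right).
$$

Both estimates follow. △

**Lemma 2** *Let Assumptions 1–4 hold and let $\{x_k\}$ be bounded. Then $\rho_k$ is eventually constant.*

*Proof:* Otherwise $\rho_k\to\infty$, and tests (a)–(c) hold on an infinite index set $K$. By (a) and Lemma 1, $\lambda_k^0/\rho_k$ is bounded on $K$. Shrink $K$ so that $x_k\to\bar x$ and $\lambda_k^0/\rho_k\to u$ on $K$. By (c), $u\ge0$. Dividing $L_k(0)$ by $\rho_k$ and passing to the limit gives

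$$
G(\bar x)^{\rm T}u=\sum_j\nabla c_j(\bar x),\qquad H(\bar x)u=0.
$$

Assumption 3(ii) forces $\bar x\in X$. Every $c_j$ is then active at $\bar x$, so Assumption 3(i) gives $u^{(j)}=1$ for all $j\le m_{\rm e}$. Thus $\lambda_k^{0,(j)}\to+\infty$ on $K$ for all these $j$, contradicting (b). △

Let $\bar\rho$ be the final value of $\rho_k$, and write $F=f_{\bar\rho}$ and $\Lambda=\Lambda_{\bar\rho}$. From here on, only iterations after the last increase are considered. Since $p_k^0=-S_k^{-1}g_k$ is bounded and $t_k\le\|p_k^0\|^\nu$, Lemma 1 shows that $p_k^1$, $p_k$, $\lambda_k^0$ and $\lambda_k$ are bounded. Together with the bound $\|x_{k+1}-x_k\|\le2\|p_k\|$ and a passage to the limit in $L_k(0)$, it also gives the following fact.

> $(*)$ If $p_k^0\to0$ on a subsequence, then $p_k\to0$ and $x_{k+1}-x_k\to0$ on it. If also $x_k\to\bar x$ on it, then $\lambda_k^0$ and $\lambda_k$ tend to $\Lambda(\bar x)$ on it, and $\bar x$ is stationary for $(P_{\bar\rho})$ with multiplier $\Lambda(\bar x)$.

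The next lemma is the heart of the proof. A direction that stays away from zero must be blocked by a small dual variable. By (8), the preceding direction was then small, and this forces the current one to be small too.

**Lemma 3** *Let Assumptions 1–4 hold and let $\{x_k\}$ be bounded. Then $p_k^0\to0$.*

*Proof:* Suppose not. Then there is an infinite index set $K$ on which $\|p_k^0\|$ is bounded away from zero and $x_k$ tends to some $\bar x$. All limits below are taken on $K$. By (10) and Assumption 4, $\langle g_k,p_k^0\rangle$ and $\langle g_k,p_k\rangle$ are negative and bounded away from zero on $K$. The denominator in $\varphi_k$ is bounded, so $\varphi_k$ and $t_k$ are bounded away from zero on $K$ as well.

The sequence $\{F(x_k)\}$ is decreasing and bounded, so (5) gives $\alpha_k\to0$. For large $k\in K$, the trial step $\beta_k=\alpha_k/\eta$ was therefore rejected. By uniform continuity of the gradients on bounded sets, and by (9),

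$$
\begin{aligned}
F(x_k(\beta_k))&=F(x_k)+\beta_k\langle g_k,p_k\rangle+o(\beta_k),\\
h_j(x_k(\beta_k))&=\left(1-\beta_k\lambda_k^{(j)}/w_k^{(j)}\right)h_j(x_k)+\beta_k\,(t_k+o(1)).
\end{aligned}
$$

For large $k\in K$, the first line shows that $\beta_k$ satisfies (5). The last term of the second line is positive, and $\lambda_k^{(j)}<0$ for $j\in J_k$, so $\beta_k$ satisfies (7). It must therefore violate (6), which requires $w_k^{(j)}<\beta_k\lambda_k^{(j)}$ for some $j$. Since $\lambda_k$ is bounded,

$$
\min_j w_k^{(j)}\to0.
$$

Hence, for large $k\in K$, we have $w_k\ne w_0$ and so $J_{k-1}=\emptyset$. Now (8) gives $p_{k-1}\to0$, and (10) gives $p_{k-1}^0\to0$. By $(*)$, $x_{k-1}\to\bar x$, $\lambda_{k-1}\to\bar\lambda:=\Lambda(\bar x)$, and $(\bar x,\bar\lambda)$ satisfies (1) with $\rho=\bar\rho$. Letting $k\to\infty$ in $\lambda_{k-1}>-h(x_{k-1})$ gives $\bar\lambda\ge-h(\bar x)$.

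Take any $j$ with $\bar\lambda^{(j)}\ne0$. Then $h_j(\bar x)=0$, so $\bar\lambda^{(j)}>0$, and (8) keeps $w_k^{(j)}$ away from zero on $K$. By (9) with $t=0$,

$$
\langle\nabla h_j(x_k),p_k^0\rangle=-h_j(x_k)\,\lambda_k^{0,(j)}/w_k^{(j)}\to0.
$$

Since $g_k-G_k^{\rm T}\bar\lambda\to0$, it follows that

$$
\langle g_k,p_k^0\rangle=\sum_j\bar\lambda^{(j)}\langle\nabla h_j(x_k),p_k^0\rangle+o(1)\to0,
$$

a contradiction. △

One further assumption of [1] yields convergence.

**Assumption 5** *For each $\rho=\rho_0\delta^\ell$, $\ell=0,1,\dots$, the set of stationary points of $(P_\rho)$ consists of isolated points.*

**Theorem 4** *Let Assumptions 1–5 hold, and let Algorithm A generate a bounded infinite sequence $\{x_k\}$. Then $\rho_k$ has a final value $\bar\rho$, and $x_k$ converges to a KKT point $x^*$ of $(P)$. Moreover $\lambda_k\to\lambda^*=(y^*,z^*)$, where $(y^*-\bar\rho\mathrm e,z^*)$ are the multipliers of $(P)$ at $x^*$.*

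*Proof:* Lemma 2 provides $\bar\rho$. By Lemma 3 and $(*)$, $x_{k+1}-x_k\to0$ and every accumulation point is stationary for $(P_{\bar\rho})$. Let $x^*$ be one. By Assumption 5, for each small $r>0$ the shell $r\le\|x-x^*\|\le2r$ contains only finitely many iterates. The steps are eventually shorter than $r$, so once a late iterate is within $r$ of $x^*$, all later ones are. Thus $x_k\to x^*$. By $(*)$, $\lambda_k^0$ and $\lambda_k$ tend to $\lambda^*=(y^*,z^*):=\Lambda(x^*)$, and $(x^*,\lambda^*)$ satisfies (1) with $\rho=\bar\rho$.

Suppose $\lambda^{*,(j)}<0$ for some $j$. Then $h_j(x_k)\to h_j(x^*)=0$, so $j\in J_k$ for all large $k$. By (7), the positive sequence $h_j(x_k)$ is eventually nondecreasing, which is impossible. Hence $\lambda^*\ge0$.

Tests (a) and (c) therefore hold for all large $k$. As $\rho_k$ no longer increases, (b) must fail, so $y^*\ge\gamma_2\mathrm e$. Now $H(x^*)\lambda^*=0$ gives $c(x^*)=0$, and the observation following (1) completes the proof. △

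**Remark 2** Theorem 4 is Theorem 6 of [1] with its Assumption 6 removed. That assumption asks for an accumulation point that is an isolated KKT point of $(P_{\bar\rho})$ with strict complementarity. It excludes, for example, the minimization of $x^2$ subject to $x\ge0$, which Theorem 4 covers.

## 4 Concluding Remarks

The global convergence theorem of [1] has been derived from two linear-algebra identities and elementary compactness arguments, with no appeal to the analysis of [2] and no strict complementarity. Assumption 5 was used only to isolate one accumulation point. Without it, for bounded iterates under Assumptions 1–4, the proof still shows that the directions vanish and that every accumulation point is stationary for $(P_{\bar\rho})$. It does not show that these points are then KKT points.

## 5 Appendix

Nothing above depends on this appendix. For completeness, it derives the local results of [1] (Theorems 7 and 8 there) from Theorem 4. The arguments follow classical lines [2, 9].

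The correction used in [1] is as follows. Fix $\tau\in(2,3)$ and $\kappa\in(0,1)$, and put

$$
I_k=\{j:h_j(x_k)\le\lambda_k^{(j)}\},\qquad\epsilon_k=\max_{j\in I_k}\left|1-w_k^{(j)}/\lambda_k^{(j)}\right|,\qquad\psi_k=\max\{\|p_k\|^\tau,\epsilon_k^\kappa\|p_k\|^2\},
$$

with $\epsilon_k=0$ if $I_k=\emptyset$. Then $\tilde p_k$ solves

$$
\min_q\ \tfrac12\langle q,W_kq\rangle\quad\text{s.t.}\quad h_j(x_k+p_k)+\langle\nabla h_j(x_k),q\rangle=\psi_k,\quad j\in I_k.\tag{11}
$$

It is replaced by $0$ if $J_k\ne\emptyset$, if (11) has no solution, or if the solution is longer than $p_k$.

Let $I=\{j:h_j(x^*)=0\}$, let $h_I$ and $G_I$ consist of the corresponding rows of $h$ and $G$, and let $N_k$ be the orthogonal projector onto $\ker G_I(x_k)$. Put $\mathcal L(x,w)=F(x)-\langle w,h(x)\rangle$ and $Q=\nabla^2_{xx}\mathcal L(x^*,\lambda^*)$.

**Theorem 5** *In the setting of Theorem 4, with the above correction, suppose that $f$ and $h$ are $C^3$, that $0<\lambda^{*,(j)}\le w_{\max}$ for $j\in I$, and that $Q$ is positive definite on $\ker G_I(x^*)$.*

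*(i) If $N_k(W_k-Q)N_kp_k=o(\|p_k\|)$, then $\alpha_k=1$ for large $k$, and $\|x_{k+2}-x^*\|=o(\|x_k-x^*\|)$.*

*(ii) If $W_k=\nabla_{xx}^2\mathcal L(x_k,w_k)$ for large $k$, then $(x_k,w_k)\to(x^*,\lambda^*)$ Q-quadratically.*

*Proof:* We take $k$ large and omit it where possible. Since $\lambda\to\lambda^*$, strict complementarity gives $I_k=I$ and $J_k=\emptyset$. By (8), $w\to\lambda^*$, and so $\epsilon\to0$. By Lemma 1, $\|p\|/\|p^0\|\to1$, so $t=o(\|p\|^2)$. From (9),

$$
\lambda^{(j)}=o(\|p\|)\quad(j\notin I),\qquad\langle\nabla h_j(x),p\rangle=t-(1+o(1))h_j(x)\quad(j\in I),\tag{12}
$$

and also $h_I(x)+G_I(x)p=O(\epsilon\|p\|+t)$.

Since $w^{(j)}/h_j(x)\to0$ for $j\notin I$, Assumption 4 gives $\langle v,Wv\rangle\ge\frac12\sigma_1\|v\|^2$ on $\ker G_I(x)$. Also, $W$ is bounded and $G_I(x^*)$ has full row rank. So (11) has a unique solution, of size $O(\|\psi\mathrm e-h_I(x+p)\|)$, and this solution is retained:

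$$
\tilde p=O(\epsilon\|p\|+\|p\|^2)=o(\|p\|).\tag{13}
$$

With $x^+=x+p+\tilde p$, and because $\kappa<1$ and $\tau<3$,

$$
h_j(x^+)=\psi+O(\|p\|\,\|\tilde p\|)=(1+o(1))\psi\qquad(j\in I).\tag{14}
$$

Thus $\alpha=1$ satisfies (6) and (7), and $h_I(x^+)=o(\|p\|^2)$.

(i) Put $b=\sum_{j\in I}\lambda^{(j)}h_j(x)\ge0$ and $\phi=F-\sum_{j\in I}\lambda^{(j)}h_j$. Then $h_I(x)=O(b)$. By (2) and (12),

$$
\nabla\phi(x)=-Wp+o(\|p\|),\qquad p-Np=O(b+t).\tag{15}
$$

A Taylor expansion of $\phi$, with (12)–(15), gives

$$
\begin{aligned}
F(x^+)-F(x)&=-\langle p,Wp\rangle+\tfrac12\langle p,Qp\rangle-b+o(\|p\|^2),\\
\langle g,p\rangle&=-\langle p,Wp\rangle-b+o(b+\|p\|^2).
\end{aligned}
$$

By (15) and the hypothesis on $W$, $\langle p,(Q-W)p\rangle=o(b+\|p\|^2)$. Therefore

$$
F(x^+)-F(x)=\tfrac12\langle g,p\rangle-\tfrac12b+o(b+\|p\|^2).
$$

Since $\xi<\frac12$, (10) shows that $\alpha=1$ satisfies (5). Hence $x_{k+1}=x^+$.

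Let $r_k=x_k-x^*$, so that $p=O(\|r_k\|+\|r_{k+1}\|)$. We have $N\nabla\phi(x)=N\nabla_x\mathcal L(x,\lambda^*)=NQr_k+o(\|r_k\|)$. Together with (13)–(15), this gives

$$
\begin{aligned}
NQr_{k+1}&=N(Q-W)p+o(\|p\|+\|r_k\|)=O(b)+o(\|p\|+\|r_k\|),\\
G_I(x^*)r_{k+1}&=o(\|p\|+\|r_{k+1}\|).
\end{aligned}
$$

The linear maps $v\mapsto(N_kQv,\,G_I(x^*)v)$ converge to a map that is injective, by the hypothesis on $Q$. Hence

$$
r_{k+1}=O(b_k)+o(\|r_k\|).\tag{16}
$$

Since $b_k=O(\|r_k\|)$, both $r_{k+1}$ and $p_k$ are $O(\|r_k\|)$. By (14), $b_{k+1}=o(\|p_k\|^2)$. Applying (16) at $k+1$ gives $r_{k+2}=o(\|r_k\|)$.

(ii) Here $W_k\to Q$, so (i) applies. The pair $(p^0,\lambda^0-w)$ is the Newton step for the equations $\nabla_x\mathcal L(x,w)=0$, $H(x)w=0$. Their Jacobian at $(x^*,\lambda^*)$ is nonsingular. Indeed, a null vector $(v,u)$ satisfies $u^{(j)}=0$ for $j\notin I$, $G_I(x^*)v=0$ and $Qv=G(x^*)^{\rm T}u$. Then $\langle v,Qv\rangle=0$, so $v=0$ and $u=0$.

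Let $E_k=\|(x_k-x^*,w_k-\lambda^*)\|$. The usual Newton estimate gives $p^0=O(E_k)$ and

$$
(x+p-x^*,\ \lambda-\lambda^*)=O(E_k^2+t)=O(E_k^2).
$$

Hence $p$ and $\epsilon$ are $O(E_k)$, and $\tilde p=O(E_k^2)$ by (13). By (8),

$$
|w_{k+1}^{(j)}-\lambda^{*,(j)}|\le\max\{\|p\|^2,|\lambda^{(j)}-\lambda^{*,(j)}|\}.
$$

Thus $E_{k+1}=O(E_k^2)$. The constant can be enlarged to cover every $k$, because $x_k\ne x^*$ throughout: $c(x_k)>0$ if $m_{\rm e}>0$, and $f(x_k)$ decreases strictly if $m_{\rm e}=0$. △
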